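\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximation Thresholds for Assortment Optimization Under the Ising Model on Planar and Minor-Free Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ising model describes basket purchases through a network of pairwise substitutes and complements. We determine how well assortments can be optimized under this model when the network is planar or, more generally, excludes a fixed minor. Suppose that, under every assortment and conditional on any $k$ or fewer purchases, each of these purchases gains at most $\gamma$ units of expected utility from its complements in the rest of the basket. Let $\eta(\gamma)$ be the smallest positive root of $\eta=e^{-\gamma(1-\eta)}$, the extinction probability of a Poisson branching process. For every $\varepsilon>0$ and a sufficiently large constant $k$, a deterministic algorithm earns a fraction $\eta(\gamma)-\varepsilon$ of the optimal profit, in time polynomial in the size of the instance when preference weights are written in binary. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm earns $\eta(\gamma)+\varepsilon$ for any constant $k$, even on planar networks. Neither the basket size nor the strength of substitution is restricted. In particular, planar networks of substitutes admit an approximation scheme, although the profit of a given assortment on such a network is NP-hard to estimate within an exponential factor. We also classify the approximability of the problem on all minor-closed families of networks.

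\smallskip
\noindent\textit{Keywords:} assortment optimization; Ising model; multi-purchase choice; approximation algorithms; graph minors
\end{abstract}

\section{Introduction}

A retailer that delists a product changes the demand for the products it keeps. Substitutes of the delisted product gain sales and complements lose them. When customers buy baskets, these changes spread to the substitutes and complements of the affected products, and from there through the portfolio. A decision about one shelf may therefore depend on products that have no direct relation to it.

\citet{VMS} studied this problem under the Ising model, which coincides with the multivariate logit model (MVL) of the marketing literature. They proved that assortment optimization is NP-hard, showed that it separates over the connected components of the product network, and developed heuristics that score candidate assortments by simulation. They suggested that large portfolios be split into independent segments and that the network be exploited further. Their hardness argument rests on a theorem of \citet{Istrail} about nonplanar graphs. This leaves open which networks allow provably good assortments to be computed, and how much profit is lost when a connected network is cut apart.

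We answer these questions for all families of networks that are closed under taking minors. The central case is that of planar networks and, more generally, networks that exclude a fixed minor. Here the achievable share of the optimal profit is governed by a complementarity index $\gamma$. It bounds the expected utility that a purchased product gains from complements in the same basket, conditional on a bounded number of purchases. We give an algorithm that comes arbitrarily close to the share $\eta(\gamma)$, the smallest positive solution of
\[
\eta=e^{-\gamma(1-\eta)},
\]
provided that the number of conditioning purchases is a large enough constant. The algorithm runs in polynomial time when preference weights are written in binary. We also show that a larger share cannot be guaranteed in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. The share equals one for $\gamma\le 1$ and then falls, to about $0.42$ at $\gamma=1.5$ and $0.20$ at $\gamma=2$. The problem thus has a computational phase transition at one unit of utility.

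No bound on substitution is needed. This may be unexpected, because strong substitution alone makes the profit of a given assortment NP-hard to estimate within a factor of $2^n$ on planar networks with $n$ products. The explanation is that the retailer can reproduce the effect of a delisted product on its substitutes by delisting further products at random. Only the effect on its complements cannot be reproduced. The resulting damage spreads along complementary purchases, and we control it by comparison with a branching process.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} defines the model and the index. Section~\ref{sec:ao} presents the main theorem, the structural results behind it, the algorithm and the hardness results. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Literature Review}
\label{sec:lit}

The MVL was given a utility foundation by \citet{RP}. Most work on the associated assortment problem limits the baskets or the interactions. \citet{Tula} bound the basket size and proved NP-hardness for baskets of two products. \citet{CLLZZ} obtained a $0.74$-approximation when customers choose at most one product from each of two categories. \citet{Jasin} gave fully polynomial-time approximation schemes (FPTAS) for settings in which interactions depend only on categories. \citet{HWZ} developed mixed-integer formulations for an explicitly listed family of baskets and proved that their general problem is NP-hard to approximate within $n^{1-\varepsilon}$. Their linear relaxation is exact for certain families, such as baskets of at most two products forming a series-parallel graph. In a single-purchase model, \citet{LT} used the structure of a graph of product synergies to obtain tractable cases.

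The closest paper is that of \citet{VMS}, in which all $2^n$ baskets are possible and every pair of products has its own interaction. Besides the results described above, it shows that a component without substitutes should be offered in full. We are not aware of an earlier approximation scheme or tight approximation ratio in this setting.

A second stream of research concerns computation in spin systems. \citet{Sly} linked the hardness of approximating partition functions to the uniqueness threshold on trees. \citet{CM} found a transition at the uniqueness threshold for the problem of fixing a constant number of spins in a bounded-degree Ising model so as to maximize their influence. On planar graphs, \citet{GJM} showed that the partition function of the hard-core model is hard to approximate at large activity, while its logarithm has an approximation scheme. Our threshold is not the uniqueness threshold: our approximation scheme allows arbitrarily strong negative interactions.

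Several of our tools are borrowed. The algorithm uses the shifting technique of \citet{Baker}, as extended to minor-free graphs by \citet{DeVos} and \citet{DHK}. Its dynamic program is trimmed in the manner of \citet{deC}. The random links of Section~\ref{sec:insights} are a variant of the cluster representations of \citet{CK} and \citet{ES}, and the identity in Lemma~\ref{lem:damp} underlies the field dynamics of \citet{CFYZ}. Our reduction passes through all-or-nothing flows, whose parameterized hardness on planar graphs was studied by \citet{BS}. It amplifies a small gap along a tree, an idea familiar from \citet{Valiant}.

\section{Model Formulation}
\label{sec:model}

\subsection{Ising Model and Product Network}

Let $\N=\{1,\dots,n\}$ be the set of products and $\theta$ a symmetric $n\times n$ matrix. We identify baskets with subsets of $\N$ and write $h_i=\theta_{ii}$ and $J_{ij}=2\theta_{ij}$ for $i\ne j$. A customer who is offered $S\subseteq\N$ buys a random basket $X\subseteq S$ with distribution
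\begin{equation}
\label{eq:model}
\Prob_S(X=x)=\frac{w(x)}{\sum_{x'\subseteq S}w(x')},\qquad
w(x)=\exp\Bigl(\sum_{i\in x}h_i+\sum_{\{i,j\}\subseteq x}J_{ij}\Bigr).
\end{equation}
Products $i$ and $j$ are complements if $J_{ij}>0$ and substitutes if $J_{ij}<0$. We put $J_{ij}^{\pm}=\max\{\pm J_{ij},0\}$.

The \emph{product network} is the graph on $\N$ with an edge wherever $J_{ij}\neq0$. A minor of a graph is obtained by deleting vertices, deleting edges and contracting edges. A graph is $H$-minor-free if $H$ is not one of its minors. Planar graphs, graphs on a fixed surface, and graphs that become planar after the removal of a fixed number of hubs all exclude some fixed $H$.

All parameters are rational, and the size of an instance is its encoding length plus $\max_{i,j}|\theta_{ij}|$. This amounts to writing the preference weights $e^{h_i}$ and $e^{J_{ij}}$ in binary, as is customary for logit models.

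\subsection{Complementarity Index}

A purchased product $i$ gains $J_{ij}^+$ units of utility from each complement $j$ in the basket. We measure the expected total gain when a few purchases are already known.

\begin{Definition}
\label{def:index}
For an integer $k\ge1$, the complementarity index of order $k$ is
\[
\gamma_k(\theta)=\max\Bigl\{\,\E_S\Bigl[\,\sum_{j\in X\setminus T}J^+_{ij}\;\Big|\;T\subseteq X\Bigr]\;:\; i\in T\subseteq S\subseteq\N,\ |T|\le k\Bigr\}.
\]
\end{Definition}

The index vanishes when there are no complements, and it always satisfies
\begin{equation}
\label{eq:rowsum}
\gamma_k(\theta)\le \max_i\sum_{j\ne i}J_{ij}^+ .
\end{equation}
It can be much smaller than this bound, since each complement is weighted by its conditional purchase probability. Our algorithm does not need to compute it.

For $\gamma\ge0$, let $\eta(\gamma)$ be the smallest root in $(0,1]$ of $\eta=e^{-\gamma(1-\eta)}$. This is the extinction probability of a branching process whose offspring distribution is Poisson with mean $\gamma$. The function $\eta$ is nonincreasing, and $\eta(\gamma)=1$ exactly when $\gamma\le1$.

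\section{Assortment Optimization}
\label{sec:ao}

\subsection{Problem Definition and Main Result}

Product $i$ has margin $r_i\ge0$. Let $r(x)=\sum_{i\in x}r_i$, and let $R(S)=\E_S[r(X)]$ be the expected profit of assortment $S$. Given a capacity $\bar n$, the retailer solves
\begin{equation}
\label{eq:problem}
\OPT=\max\{R(S): S\subseteq\N,\ |S|\le \bar n\}.
\end{equation}
The unconstrained problem of \citet{VMS} is the case $\bar n=n$. Our algorithms allow any capacity, and our hardness results hold for the unconstrained problem.

\begin{Theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Fix a graph $H$ and $\varepsilon\in(0,1)$, and let $k=\lceil 32\varepsilon^{-2}\ln(4/\varepsilon)\rceil$. There is a deterministic polynomial-time algorithm that, on every instance with an $H$-minor-free network, returns a feasible assortment $S$ with
\[
R(S)\ge\bigl(\eta(\gamma_k(\theta))-\varepsilon\bigr)\,\OPT.
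\]
\item[(b)] Fix $\gamma>1$, an integer $k\ge1$ and $\varepsilon>0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm returns an assortment $S$ with $R(S)\ge(\eta(\gamma)+\varepsilon)\OPT$ on every instance with a planar network and $\gamma_k(\theta)\le\gamma$.
\end{enumerate}
\end{Theorem}

\noindent The two parts are proved in \ref{app:alg} and \ref{app:hard}. Together they show that the best polynomial-time ratio on planar instances with $\gamma_k(\theta)\le\gamma$ never exceeds $\eta(\gamma)$ and converges to it as $k$ grows. The assumption $\mathrm{FPT}\neq\mathrm{W}[1]$ says that cliques of size $g$ cannot be found in time $f(g)n^{O(1)}$ for any computable $f$. It follows from the Exponential Time Hypothesis \citep{Cygan}.

\subsection{Theoretical Insights}
\label{sec:insights}

To simplify the network, we would like to withdraw a set of products that contributes little profit. Doing only that can be very costly, even without complements.

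\begin{Example}
Let $\N=\{1,2,3\}$, $h=(30,20,10)$, $J_{12}=J_{23}=-100$, $J_{13}=0$ and $r=(1,1,100)$. Under the full assortment, almost every customer buys $\{1,3\}$, so $R(\N)\approx101$. If product~1 is withdrawn, product~2 displaces product~3 and $R(\{2,3\})\approx1$. Withdrawing product~2 as well repairs the damage, since $R(\{3\})\approx100$.
\end{Example}

We now describe what can be repaired in general. After drawing the basket $X$, \emph{link} each pair $\{i,j\}\subseteq X$ independently with probability $1-e^{-J_{ij}^+}$. We call the connected components of the resulting graph on $X$ \emph{clusters}, and denote the cluster of $i\in X$ by $C(i)$. Substitutes are never linked to each other.

\begin{Proposition}
\label{prop:withdraw}
For every instance and all $S,B\subseteq\N$, there is an assortment $A\subseteq S\setminus B$ with
\[
R(A)\ \ge\ \sum_{i\in S}r_i\,\Prob_S\bigl(i\in X,\ C(i)\cap B=\emptyset\bigr).
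\]
\end{Proposition}

\noindent The proof is in \ref{app:withdraw}. The proposition holds on every network. Without complements, all clusters are single products, so withdrawing $B$ and reoptimizing costs at most the profit that $B$ itself was earning. With complements, the retailer may also lose the purchases that are connected to $B$ by links. A small cluster is unlikely to meet a sparse random set $B$, so it remains to bound the probability that a cluster is large.

\begin{Proposition}
\label{prop:cluster}
For every instance, all $i\in S\subseteq\N$, every integer $k\ge1$ and every $\delta\in(0,1)$,
\[
\Prob_S\bigl(|C(i)|\le k \,\big|\, i\in X\bigr)\ \ge\ \eta(\gamma_k(\theta))-\delta-e^{-k\delta^2/2}.
\]
\end{Proposition}

\noindent The proof (see \ref{app:cluster}) explores the cluster one product at a time. Purchases may be strongly dependent. However, the products already explored affect the unexplored part of the basket in the same way as a random change of assortment, and Definition~\ref{def:index} covers all assortments.

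\subsection{Approximation Algorithm}

The simplified networks will have bounded treewidth. On such networks no condition on the interactions is needed.

\begin{Proposition}
\label{prop:fptas}
For every fixed $t$, problem~\eqref{eq:problem} has an FPTAS on instances whose network has treewidth at most $t$.
\end{Proposition}

\noindent The proof is in \ref{app:fptas}. The sets to be withdrawn come from the following known result.

\begin{Theorem*}[\citealp{DeVos}; \citealp{DHK}]
For every graph $H$ there is a constant $c_H$ with the following property. For every fixed $L\ge2$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into sets $B_1,\dots,B_L$ such that deleting any one of them leaves a graph of treewidth at most $c_HL$.
\end{Theorem*}

\begin{algorithm}[ht]
\caption{Assortment optimization on an $H$-minor-free network}
\label{alg:main}
\begin{algorithmic}[1]
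\State $k\gets\lceil 32\varepsilon^{-2}\ln(4/\varepsilon)\rceil$, \ $L\gets\lceil 4k/\varepsilon\rceil$
\State Partition $\N$ into $B_1,\dots,B_L$ as in the preceding theorem
\For{$l=1,\dots,L$}
\State Find a $(1-\varepsilon/4)$-optimal feasible assortment $S_l\subseteq\N\setminus B_l$ by Proposition~\ref{prop:fptas}
\EndFor
\State \Return the most profitable of $S_1,\dots,S_L$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the algorithm of Theorem~\ref{thm:main}(a). Clusters appear only in its analysis, and it evaluates only assortments of bounded treewidth. It yields a polynomial-time approximation scheme (PTAS) under conditions that can be read directly from the parameters.

\begin{Corollary}
\label{cor:ptas}
Fix $H$. Problem~\eqref{eq:problem} has a PTAS on $H$-minor-free networks, with substitution of any strength, in each of the following cases:
\begin{enumerate}
\item[(i)] $\sum_{j\neq i}\max\{\theta_{ij},0\}\le 1/2$ for every product $i$;
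\item[(ii)] the positive edges, of any strength, form components whose size is bounded by a constant.
\end{enumerate}
\end{Corollary}

\noindent The corollary is also proved in \ref{app:alg}.

\subsection{Limits of Approximation}

The instances behind Theorem~\ref{thm:main}(b) have two layers. In the lower layer, the retailer must solve a hard flow problem exactly in order to maximize the demand for one product, and any error lowers this demand by a tiny amount. Many copies of this layer feed a tree of rarely purchased complements. If the products on one level of the tree reach a fraction $z$ of their best purchase odds, those on the next level reach roughly $e^{-\gamma(1-z)}$. For $\gamma>1$ the fixed point $z=1$ is unstable, and the tiny loss grows until only about $\eta(\gamma)$ remains.

The next proposition, proved in \ref{app:subs}, uses elementary reductions from the independent set problem. Part~(i) is an analogue for the Ising model of the inapproximability result of \citet{HWZ}, and part~(iii) is in the spirit of \citet{GJM}.

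\begin{Proposition}
\label{prop:subs}
Suppose that $\mathrm{P}\ne\mathrm{NP}$, and consider instances without complements.
\begin{enumerate}
\item[(i)] On general networks, problem~\eqref{eq:problem} has no polynomial-time constant-factor approximation.
\item[(ii)] On planar networks, it has no FPTAS.
\item[(iii)] On planar networks, $R(\N)$ cannot be estimated within a factor of $2^n$ in polynomial time.
\end{enumerate}
\end{Proposition}

Comparing part~(iii) with Corollary~\ref{cor:ptas}, a retailer can find a nearly optimal assortment even when it cannot estimate the profit of its current one from the model. Finally, a minor-closed family that omits a planar graph has bounded treewidth \citep{RS}, and one that omits any graph $H$ is $H$-minor-free. Theorem~\ref{thm:main} and Propositions~\ref{prop:fptas} and~\ref{prop:subs} therefore cover every minor-closed family.

\begin{Corollary}
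\label{cor:class}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let the product network range over a minor-closed family $\mathcal G$.
\begin{enumerate}
\item[(i)] If $\mathcal G$ omits a planar graph, problem~\eqref{eq:problem} has an FPTAS.
\item[(ii)] If $\mathcal G$ contains all planar graphs but not all graphs, there is no FPTAS. For every $\gamma\ge0$, the supremum of the polynomial-time approximation ratios on instances with $\gamma_k(\theta)\le\gamma$ converges to $\eta(\gamma)$ as $k\to\infty$.
\item[(iii)] If $\mathcal G$ contains all graphs, no constant ratio is achievable in polynomial time, even without complements.
\end{enumerate}
\end{Corollary}

\section{Conclusions and Future Work}
\label{sec:concl}

Substitutes and complements play different roles when a product network is cut apart. The indirect effects of substitution can be undone by further delisting, whereas losses spread along complementary purchases. On planar networks, and on every larger minor-closed family other than that of all graphs, the share of profit that an efficient algorithm can secure is the extinction probability $\eta(\gamma)$, in the sense and under the assumption of Corollary~\ref{cor:class}.

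Three questions remain. First, the exponent in our running time grows quickly with $1/\varepsilon$, and we have not tested the method numerically. Since Proposition~\ref{prop:withdraw} holds on every network, it may support faster decomposition heuristics. Second, our lower bound is tight for the index $\gamma_k$, but we do not know the threshold for the cruder row sum in~\eqref{eq:rowsum}. Third, the repair in Proposition~\ref{prop:withdraw} depends on the customer's parameters, so a market with several customer segments requires a new argument.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Proposition~\ref{prop:withdraw}}
\label{app:withdraw}

We first show that making products less attractive is equivalent to delisting them at random.

\begin{Lemma}
\label{lem:damp}
Let $T\subseteq S$, and let $a_j\in[0,1]$ for $j\in S\setminus T$. Consider the distribution on sets $y\subseteq S\setminus T$ that is proportional to $w(T\cup y)\prod_{j\in y}a_j$. It is a mixture, over assortments $A$ with $T\subseteq A\subseteq S$, of the laws of $X\setminus T$ under $\Prob_A(\,\cdot\mid T\subseteq X)$.
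\end{Lemma}

\begin{proof}
Let $\pi(A)$ be the probability of obtaining $A$ by adding each $j\in S\setminus T$ to $T$ independently with probability $a_j$. Then
\[
w(T\cup y)\prod_{j\in y}a_j=\sum_A\pi(A)\,w(T\cup y)\,\mathbf 1\{y\subseteq A\}.
\]
As a function of $y$, the term indexed by $A$ is a nonnegative multiple of $\Prob_A(X\setminus T=y\mid T\subseteq X)$.
\end{proof}

For $u\subseteq\N$ and $j\notin u$, define
\[
a_j(u)=\exp\Bigl(-\sum_{i\in u}J^-_{ij}\Bigr)\in(0,1].
\]

\begin{proof}[Proof of Proposition~\ref{prop:withdraw}]
Let $U$ be the union of the clusters that meet $B$, and fix a value $u$ that $U$ takes with positive probability. If $U=u$, then $X\setminus u\subseteq S\setminus(B\cup u)$. For $y\subseteq S\setminus(B\cup u)$, the event $\{U=u,\ X=u\cup y\}$ occurs exactly when the basket is $u\cup y$, no link joins $u$ to $y$, and every component formed by the links inside $u$ meets $B$. Given the basket, the last two events are independent, and the probability of the last one does not depend on $y$. Since $J_{ij}-J_{ij}^+=-J_{ij}^-$, we obtain, up to factors independent of $y$,
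\[
\Prob_S(U=u,\ X=u\cup y)\ \propto\ w(u\cup y)\prod_{i\in u,\,j\in y}e^{-J^+_{ij}}\ \propto\ w(y)\prod_{j\in y}a_j(u).
\]
By Lemma~\ref{lem:damp} with $T=\emptyset$, the conditional law of $X\setminus U$ is a mixture of basket distributions $\Prob_A$ with $A\subseteq S\setminus B$. Averaging over $u$, we see that $\E_S[r(X\setminus U)]$ is a convex combination of the values $R(A)$ with $A\subseteq S\setminus B$. This expectation is the right-hand side of the claimed inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:cluster}}
\label{app:cluster}

Write $\gamma=\gamma_k(\theta)$ and $\eta=\eta(\gamma)$, and condition on $i\in X$ throughout. We explore $C(i)$ while maintaining a set $D$ of processed products and a set $T$ of active ones. Initially $D=\emptyset$ and $T=\{i\}$. As long as $T\neq\emptyset$ and $|D|+|T|\le k$, we take the smallest $v\in T$ and reveal the set of products outside $D\cup T$ that are linked to $v$. We add them to $T$ and move $v$ to $D$. Let $\nu$ denote the number of products added in such a step.

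Consider the start of a step, and let $Y=X\setminus(D\cup T)$. The history says that $D\cup T\subseteq X$, that certain links inside $D\cup T$ are present or absent, and that no link joins $D$ to $Y$. Hence the conditional probability of $Y=y$ is proportional to
\[
w(D\cup T\cup y)\prod_{u\in D,\,j\in y}e^{-J^+_{uj}}\ \propto\ w(T\cup y)\prod_{j\in y}a_j(D).
\]
We apply Lemma~\ref{lem:damp} to the assortment $S\setminus D$. Since $v\in T$ and $|T|\le k$, Definition~\ref{def:index} gives
\[
\E\Bigl[\,\sum_{j\in Y}J^+_{vj}\;\Big|\;\text{history}\Bigr]\le\gamma .
\]
Given the history and $Y$, the links from $v$ to $Y$ are independent and have their original probabilities. For $z\in(0,1]$, convexity of the exponential function yields
\[
\E[z^{\nu}\mid\text{history},Y]=\prod_{j\in Y}\bigl(z+(1-z)e^{-J^+_{vj}}\bigr)\ge\exp\Bigl(-(1-z)\sum_{j\in Y}J^+_{vj}\Bigr).
\]
By Jensen's inequality,
\begin{equation}
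\label{eq:pgf}
\E[z^\nu\mid\text{history}]\ge e^{-\gamma(1-z)}.
\end{equation}

Now set $z=(1-\delta)\eta$ and $s=ze^{\gamma(1-z)}$. The function $y\mapsto ye^{\gamma(1-y)}$ is less than one on $[0,\eta)$ and equals one at $\eta$. Its derivative at $\eta$ is therefore nonnegative, which means that $\gamma\eta\le1$. It follows that
\[
z\le s=(1-\delta)e^{\gamma\eta\delta}\le(1-\delta)e^{\delta}\le e^{-\delta^2/2}.
\]
Each step multiplies $W=s^{|D|}z^{|T|}$ by $(s/z)z^\nu$. By~\eqref{eq:pgf}, $W$ is a submartingale. It starts at $z$, never exceeds one, and is stopped after at most $k$ steps. If $|C(i)|>k$, the exploration ends with $|D|+|T|>k$, and then $W\le s^k$. Therefore
\[
\eta-\delta\ \le\ z\ \le\ \Prob_S\bigl(|C(i)|\le k\mid i\in X\bigr)+e^{-k\delta^2/2},
\]
as claimed. \qed

\section{Proof of Proposition~\ref{prop:fptas}}
\label{app:fptas}

First replace the weights $e^{h_i}$, and the weights $e^{J_{ij}}$ of the edges, by rationals within a factor of $e^{\varepsilon/(16n^2)}$. This changes every $R(S)$ by a factor of at most $e^{\varepsilon/8}$ and allows exact arithmetic on numbers of polynomial length.

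Compute a nice tree decomposition of width at most $t$, with empty root and leaf bags and $q=O(n)$ nodes \citep[Chapter~7]{Cygan}. At a node with bag $Q$, let $F$ be the set of products that occur in bags below the node but not in $Q$. The \emph{table} of a partial assortment $A\subseteq F$ consists of the numbers
\[
Z_A(y)=\sum_{x\subseteq A}\frac{w(x\cup y)}{w(y)},\qquad
P_A(y)=\sum_{x\subseteq A}r(x)\frac{w(x\cup y)}{w(y)},\qquad y\subseteq Q .
\]
At a leaf, $Z_\emptyset=1$ and $P_\emptyset=0$. At the root, $R(A)=P_A(\emptyset)/Z_A(\emptyset)$. The tables at a node follow from those at its children.
\begin{itemize}
\item If the node introduces $i$, then $i$ has no neighbor in $F$. The entries for $y$ are the child's entries for $y\setminus\{i\}$.
\item If the node forgets $i$, each $A$ at the child gives rise to $A$, with unchanged entries for $y\subseteq Q$, and to $A\cup\{i\}$. With $y'=y\cup\{i\}$ and $c=w(y')/w(y)$,
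\[
Z_{A\cup\{i\}}(y)=Z_A(y)+cZ_A(y'),\qquad P_{A\cup\{i\}}(y)=P_A(y)+c\bigl(P_A(y')+r_iZ_A(y')\bigr).
\]
\item At a join node, partial assortments $A$ and $A'$ from the two children are disjoint and nonadjacent. Thus $Z_{A\cup A'}=Z_AZ_{A'}$ and $P_{A\cup A'}=P_AZ_{A'}+Z_AP_{A'}$.
\end{itemize}

Let $\rho=1+\varepsilon/(8q)$. Call two partial assortments equivalent if they have the same size and each pair of corresponding entries either vanishes or lies in a common interval $[\rho^j,\rho^{j+1})$ with $j\in\mathbb Z$. Working upward, generate candidates from the partial assortments kept at the children, and keep one from each equivalence class. A table has at most $2^{t+2}$ entries, and the logarithms of the nonzero entries are polynomially bounded in absolute value. The number of classes is therefore polynomial in the instance size and $1/\varepsilon$.

The recurrences have nonnegative coefficients and are linear in the table of each child. By induction, at a node whose subtree has $q'$ nodes, every $A\subseteq F$ has a kept counterpart of the same size whose entries are within a factor of $\rho^{q'}$ of its own. At the root, the counterpart of an optimal assortment is feasible and loses a factor of at most $\rho^{2q}\le e^{\varepsilon/4}$. Allowing for the initial rounding, the best feasible kept assortment earns at least $e^{-\varepsilon/2}\OPT\ge(1-\varepsilon)\OPT$. \qed

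\section{Proofs of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:ptas}}
\label{app:alg}

Since $H$ and $\varepsilon$ are fixed, each set $\N\setminus B_l$ induces a network of bounded treewidth, and Algorithm~\ref{alg:main} runs in polynomial time. We use the same rounded weights in all $L$ calls and in the final comparison. By \ref{app:fptas}, the output then earns at least $(1-\varepsilon/4)\max_l\OPT_l$, where $\OPT_l$ is the best profit of a feasible assortment avoiding $B_l$.

Let $S^*$ be optimal. All of its subsets are feasible, so Proposition~\ref{prop:withdraw} gives a lower bound on each $\OPT_l$. A cluster with at most $k$ products meets at most $k$ of the sets $B_l$. Averaging over $l$, we obtain
\begin{equation}
\label{eq:avg}
\frac1L\sum_{l=1}^L\OPT_l\ \ge\ \Bigl(1-\frac kL\Bigr)\sum_{i\in S^*}r_i\,\Prob_{S^*}\bigl(i\in X,\ |C(i)|\le k\bigr).
\end{equation}
Take $\delta=\varepsilon/4$ in Proposition~\ref{prop:cluster}. Our choice of $k$ gives $e^{-k\delta^2/2}\le\varepsilon/4$, so the sum on the right is at least $(\eta(\gamma_k(\theta))-\varepsilon/2)\OPT$. Since $k/L\le\varepsilon/4$ and $\eta\le1$, the output earns at least
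\[
(1-\varepsilon/4)^2\bigl(\eta(\gamma_k(\theta))-\varepsilon/2\bigr)\OPT\ \ge\ \bigl(\eta(\gamma_k(\theta))-\varepsilon\bigr)\OPT .
\]
This proves Theorem~\ref{thm:main}(a).

In case~(i) of the corollary, \eqref{eq:rowsum} gives $\gamma_k(\theta)\le1$, and hence $\eta(\gamma_k(\theta))=1$. In case~(ii), run the algorithm with $k$ equal to the bound on the component size. Every cluster then has at most $k$ products, and the sum on the right of~\eqref{eq:avg} equals $\OPT$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:hard}

We reduce from \textsc{Grid Tiling}. Its input assigns a nonempty set of pairs from $\{0,\dots,M-1\}^2$, where $M\ge2$, to each cell of a $g\times g$ grid. The task is to choose a pair in each cell so that horizontal neighbors agree in the first coordinate and vertical neighbors agree in the second. The problem is $\mathrm W[1]$-hard with parameter $g$ \citep{Marx,Cygan}. We may assume that $g$ exceeds any fixed constant.

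\medskip
\noindent\textit{Step 1: A planar flow problem.}
Create an entry vertex and an exit vertex for each cell, and one outer vertex $o$. There are $K=2g^2+1$ vertices. For each pair $(a,b)$ of a cell, add an arc of weight $M^2+a+Mb$ from its entry to its exit. From each exit, add $M-1$ arcs of weight $1$ to the entry of the cell on its right, and $M-1$ arcs of weight $M$ to the entry of the cell below. On all four sides of the grid, $o$ plays the role of the missing neighbor. The resulting multigraph is connected. It is planar because it arises from the grid, with its boundary joined to $o$, by splitting each cell between its left and upper arcs and its right and lower arcs.

Give entries the demand $\beta_v=-M^2$ and exits the demand $\beta_v=M^2$, and let $\beta_o=0$. For a set of arcs, let $\xi_v$ be the weight entering $v$, minus the weight leaving $v$, minus $\beta_v$. These numbers are integers and sum to zero. Call the set \emph{balanced} if they all vanish.

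A balanced set exists if and only if a tiling does. Indeed, the weight entering an entry is $a+Mb<M^2$, where $a$ and $b$ count the chosen horizontal and vertical arcs. Balance at the entry forces exactly one arc of that cell to be chosen, namely the arc of $(a,b)$. Balance at the exit then forces $a$ horizontal and $b$ vertical arcs to leave it. Conversely, a tiling yields such a choice of arcs, and balance at $o$ follows from $\sum_v\xi_v=0$.

\medskip
\noindent\textit{Step 2: Constants.}
We may assume that $\eta(\gamma)+\varepsilon<1$. Put $z_0=\eta(\gamma)+\varepsilon/2$. As $z_0$ lies strictly between the two fixed points of the strictly convex function $z\mapsto e^{-\gamma(1-z)}$, we have $e^{-\gamma(1-z_0)}<z_0$. Choose, in this order,
\begin{itemize}
\item $1<c<c_1<\gamma$ with $e^{-c(1-z_0)}<z_0$;
\item $\lambda\in(0,\varepsilon/4]$ with $c_1/(1+3\lambda)^2\ge c$;
\item an integer $d\ge2$ so large that $J_1=c_1/(d\lambda)$ satisfies $J_1\le1$ and
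\begin{equation}
\label{eq:slack}
(k+1)J_1+c_1e^{J_1}<\gamma .
\end{equation}
\end{itemize}
These constants depend only on $\gamma$, $k$ and $\varepsilon$.

The instance will consist of \emph{selectors} and of other products that form a rooted tree with positive interactions. Until Step~6 we work in an idealized model in which every offered selector is bought. Offered selectors then simply shift the attractiveness of their neighbors. For a tree product $v$, let $\ell_v$ be the log-odds of buying $v$ in the model restricted to the subtree of $v$, including these shifts. Put $\ell_v=-\infty$ if $v$ is not offered. Summing over the subtrees of the children shows that, for an offered $v$,
\begin{equation}
\label{eq:rec}
\ell_v=h_v+\sum_{\text{offered selectors }e}J_{ev}+\sum_{\text{children }u}\varphi_{J_{uv}}(\ell_u),
\end{equation}
where
\[
\varphi_J(\ell)=\ln\frac{1+e^{\ell+J}}{1+e^{\ell}}=\int_0^J\sigma(\ell+t)\,dt,\qquad \sigma(t)=\frac{1}{1+e^{-t}} .
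\]
For $J>0$, the function $\varphi_J$ is increasing and $1$-Lipschitz, and $\varphi_J(-\infty)=0$.

\medskip
\noindent\textit{Step 3: A gadget that detects balance.}
The gadget has a product for each vertex of the multigraph and a selector for each arc. Fix a spanning tree rooted at $o$, and give its edges the interaction $J_0=1/(2K)$. Write $\varphi=\varphi_{J_0}$, $\mu=\varphi'(2)$ and $\kappa=J_0/100$. On $[1,3.5]$ we have $\sigma'\ge1/50$ and $\sigma''\le-1/50$. Hence $\kappa\le\mu\le1$ and
\begin{equation}
\label{eq:concave}
\varphi(2+t)-\varphi(2)\le\mu t-\kappa t^2\qquad\text{for }|t|\le1 .
\end{equation}
Let $s_v=\mu^{\operatorname{depth}(v)}\in[\kappa^{K-1},1]$. Let $\Lambda$ be twice the total arc weight plus $\sum_v|\beta_v|$, and put
\[
\tau=\frac{\kappa^K}{2\Lambda},\qquad \zeta=\frac{\kappa^K\tau^2}{2}.
\]
The selector $e$ of an arc of weight $\omega$ from $u$ to $v$ has the two interactions $J_{ev}=\tau\omega/s_v$ and $J_{eu}=-\tau\omega/s_u$. A vertex $v$ with $n_v$ children has
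\[
h_v=\ell_v^*-n_v\varphi(2)-\tau\beta_v/s_v,\qquad\text{where }\ell^*_o=\ln\lambda\text{ and }\ell_v^*=2\text{ for }v\ne o .
\]
The gadget is planar, since it is obtained by adding a parallel copy of each tree edge and subdividing the arcs. At each of its products, the tree edges and the selector edges each have total absolute interaction at most $1/2$.

\begin{Lemma}
\label{lem:gadget}
Under every assortment, $e^{\ell_o}\le\lambda$. Equality holds if all vertex products are offered and the offered selectors form a balanced set. If the offered selectors do not form a balanced set, then $e^{\ell_o}\le(1-\zeta)\lambda$.
\end{Lemma}

\begin{proof}
By monotonicity of~\eqref{eq:rec}, withholding vertex products can only decrease $\ell_o$. We may therefore assume that all of them are offered. Then $t_v=\ell_v-\ell^*_v$ satisfies
\begin{equation}
\label{eq:dev}
t_v=\frac{\tau\xi_v}{s_v}+\sum_{\text{children }u}\bigl(\varphi(2+t_u)-\varphi(2)\bigr).
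\end{equation}
For a balanced set, all $t_v$ vanish. In general, the Lipschitz property gives $|t_v|\le\sum_u\tau|\xi_u|/s_u\le1$, so \eqref{eq:concave} applies. Since $s_u=\mu s_v$ for each child $u$ of $v$,
\[
s_vt_v\le\tau\xi_v+\sum_{\text{children }u}\bigl(s_ut_u-\kappa s_vt_u^2\bigr).
\]
Summing over $v$ and using $\sum_v\xi_v=0$, we find $t_o\le-\kappa^K\sum_{u\neq o}t_u^2$. If the set is not balanced, at least two vertices have $\xi_v\ne0$, so a deepest such vertex $v$ differs from $o$. Its children have $t_u=0$, and \eqref{eq:dev} gives $|t_v|\ge\tau$. Thus $e^{t_o}\le e^{-2\zeta}\le1-\zeta$.
\end{proof}

\noindent\textit{Step 4: Amplification.}
Let $\alpha=(1-e^{-c(1-z_0)})/(1-z_0)$, which exceeds one, and let $m=\lceil\log_\alpha(1/\zeta)\rceil$. Take a complete $d$-ary tree of height $m$ with interaction $J_1$ on every edge. Each leaf is the product $o$ of its own copy of the gadget. Each internal node has $h_v=\ln\lambda-d\varphi_{J_1}(\ln\lambda)$. The root has margin one and all other products have margin zero. The whole network is planar, because each gadget meets the tree in a single vertex.

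For a node $v$ of the $d$-ary tree, put $z_v=e^{\ell_v}/\lambda$. For $z\in[0,1]$,
\[
\varphi_{J_1}(\ln\lambda)-\varphi_{J_1}(\ln(\lambda z))
=\int_0^{J_1}\frac{\lambda e^t(1-z)}{(1+\lambda e^t)(1+\lambda ze^t)}\,dt
\ \ge\ \frac{J_1\lambda(1-z)}{(1+3\lambda)^2}\ \ge\ \frac{c(1-z)}{d}.
\]
By~\eqref{eq:rec}, if all children $u$ of an internal node $v$ have $z_u\le z\le1$, then
\begin{equation}
\label{eq:amp}
z_v\le e^{-c(1-z)} .
\end{equation}
Together with Lemma~\ref{lem:gadget}, this shows that $z_v\le1$ at every node under every assortment. The profit is $\lambda z_{\rm root}/(1+\lambda z_{\rm root})$. If a tiling exists, offering all tree products and a balanced set of selectors in every copy gives $z_v=1$ everywhere. In that case $\OPT=\lambda/(1+\lambda)$.

Now suppose that an assortment $S$ has a balanced set of selectors in none of the copies. Define $u_0=\zeta$ and $u_{j+1}=1-e^{-cu_j}$. By Lemma~\ref{lem:gadget} and~\eqref{eq:amp}, every node at height $j$ has $z_v\le1-u_j$. The function $1-e^{-cu}$ is increasing and concave and vanishes at zero, so $u_{j+1}\ge\min\{\alpha u_j,1-z_0\}$. Hence $u_m\ge1-z_0$, and
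\begin{equation}
\label{eq:gap}
R(S)\le\lambda z_0\le\Bigl(\eta(\gamma)+\frac{3\varepsilon}{4}\Bigr)\frac{\lambda}{1+\lambda}.
\end{equation}

\medskip
\noindent\textit{Step 5: The complementarity index.}
Fix $i\in T\subseteq S$ with $|T|\le k$. If $i$ belongs to a gadget, its positive interactions sum to at most $1+J_1$, which is less than the left-hand side of~\eqref{eq:slack}.

Otherwise, $i$ is an internal node of the $d$-ary tree. The \emph{branch} of a child of $i$ consists of its subtree and the attached gadgets. The parent of $i$ and the at most $k$ children whose branches meet $T$ contribute at most $(k+1)J_1$ to the expectation in Definition~\ref{def:index}. Given $i\in X$, the branch of any other child $j$ is independent of the rest of the network. The conditional odds of buying $j$ are therefore $e^{\ell_j+J_1}\le\lambda e^{J_1}$. These children contribute at most $dJ_1\lambda e^{J_1}=c_1e^{J_1}$. By~\eqref{eq:slack}, the index is bounded by a constant smaller than $\gamma$.

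\medskip
\noindent\textit{Step 6: Finite rational parameters.}
Let $n$ be the total number of products, and give each selector the attractiveness $h_e=n$. Conditional on all other purchases, an offered selector is missing from the basket with probability at most $e^{1-n}$. The idealized model is obtained by conditioning on the purchase of all offered selectors. For all $T\subseteq S$, the law $\Prob_S(\,\cdot\mid T\subseteq X)$ is thus within $ne^{1-n}$ of its idealized version in total variation.

Next, replace each nonzero $h_i$ and $J_{ij}$ by a rational within $n^{-3}$ of it. This changes every $w(x)$ by a factor of at most $e^{1/n}$. Basket profits and the sums $\sum_j|J_{ij}|$ are bounded by constants. The two modifications therefore change the index and all expected profits by $O(1/n)$. Since $n\ge g$ is large and $\lambda$ is constant, we still have $\gamma_k(\theta)\le\gamma$. Likewise, if a tiling exists, \eqref{eq:gap} implies that every $S$ with $R(S)\ge(\eta(\gamma)+\varepsilon)\OPT$ has a balanced set of selectors in some copy.

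Finally, $\Lambda=O(g^2M^4)$, so $1/\zeta\le f(g)M^{8}$ for a computable function $f$. Also $d^m=(1/\zeta)^{O(1)}$. The size of the instance and the time needed to construct it are thus at most $\tilde f(g)M^{O(1)}$, where $\tilde f$ is computable and the exponent does not depend on $g$. Given an algorithm as in the theorem, we run it on this instance and test each copy for balance. The test succeeds exactly when a tiling exists. Hence \textsc{Grid Tiling} is fixed-parameter tractable, and $\mathrm{FPT}=\mathrm W[1]$. \qed

\section{Proof of Proposition~\ref{prop:subs}}
\label{app:subs}

We use two known facts. For every constant ratio, there is a degree bound under which approximating the maximum independent set within that ratio is NP-hard \citep{AFWZ}. Finding a maximum independent set in a planar graph of maximum degree three is NP-hard \citep{GJ}.

\medskip
\noindent\textit{Parts (i) and (ii).} Let $G$ have $n$ vertices, constant maximum degree $\Delta\ge1$ and independence number $a^*$. Fix a proper coloring $\chi$ with colors $1,\dots,\Delta+1$. Use $G$ as the network, with
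\[
r_v=1,\qquad h_v=3n(\Delta+1)^{\chi(v)},\qquad J_{uv}=-3n(\Delta+1)^{\Delta+2}\ \text{ on edges}.
\]
For an assortment $S$, let $I(S)$ be the independent set built greedily from $S$ in decreasing order of color.

We claim that $I(S)$ is the only basket of maximum weight. A basket $x$ of maximum weight is independent, since removing an endpoint of an edge increases the weight. Suppose that $x\ne I(S)$, and let $v$ have the highest color in the symmetric difference. If $v\in x$, then $v$ has a neighbor of higher color in $I(S)$. This neighbor also lies in $x$, a contradiction. If $v\in I(S)$, all neighbors of $v$ in $x$ have lower colors. Replacing them by $v$ increases the weight, which is again a contradiction.

All values of $\ln w$ are multiples of $3n$, so $\bigl|R(S)-|I(S)|\bigr|\le n2^ne^{-3n}\le1/10$. Since $I(S)=S$ for independent $S$, we have $\OPT\ge a^*-1/10$. An assortment with $R(S)\ge\rho\,\OPT$ therefore yields an independent set of size at least $\max\{1,\rho a^*-1/5\}\ge\rho a^*/2$. This proves~(i). With $\rho=1-1/(2n)$ the size exceeds $a^*-1$, which proves~(ii).

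\medskip
\noindent\textit{Part (iii).} For a planar graph $G$ and a vertex $v$, set $h_u=3n$ for all $u$ and give every edge the interaction $-6n$. Let $v$ have margin one and all other products margin zero. The baskets of maximum weight are the maximum independent sets. If $v$ belongs to one of them, then $R(\N)\ge2^{-n}$. Otherwise $R(\N)\le2^ne^{-3n}<8^{-n}$. An estimate within a factor of $2^n$ distinguishes these cases. We could then find a vertex that belongs to a maximum independent set, delete it and its neighbors, and repeat. This would produce a maximum independent set in polynomial time. \qed

\begin{thebibliography}{99}
\small

\bibitem[Alon et al.(1995)]{AFWZ}
Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995). Derandomized graph products. \emph{Computational Complexity}, 5(1):60--75.

\bibitem[Baker(1994)]{Baker}
Baker, B.~S. (1994). Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1):153--180.

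\bibitem[Bodlaender and Szil\'agyi(2024)]{BS}
Bodlaender, H.~L. and Szil\'agyi, K. (2024). XALP-completeness of parameterized problems on planar graphs. arXiv:2402.03087.

\bibitem[Chen et al.(2021)]{CFYZ}
Chen, X., Feng, W., Yin, Y., and Zhang, X. (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. In \emph{Proceedings of FOCS}.

\bibitem[Chen et al.(2022)]{CLLZZ}
Chen, X., Li, J., Li, M., Zhao, T., and Zhou, Y. (2022). Assortment optimization under the multivariate MNL model. arXiv:2209.15220.

\bibitem[Chen and Mossel(2024)]{CM}
Chen, Z. and Mossel, E. (2024). Influence maximization in Ising models. In \emph{Proceedings of ITCS}. arXiv:2309.05206.

\bibitem[Coniglio and Klein(1980)]{CK}
Coniglio, A. and Klein, W. (1980). Clusters and Ising critical droplets: A renormalisation group approach. \emph{Journal of Physics A}, 13(8):2775--2780.

\bibitem[Cygan et al.(2015)]{Cygan}
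Cygan, M., Fomin, F.~V., Kowalik, \L., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). \emph{Parameterized Algorithms}. Springer.

\bibitem[de Campos(2011)]{deC}
de Campos, C.~P. (2011). New complexity results for MAP in Bayesian networks. In \emph{Proceedings of IJCAI}.

\bibitem[Demaine et al.(2005)]{DHK}
Demaine, E.~D., Hajiaghayi, M., and Kawarabayashi, K. (2005). Algorithmic graph minor theory: Decomposition, approximation, and coloring. In \emph{Proceedings of FOCS}.

\bibitem[DeVos et al.(2004)]{DeVos}
DeVos, M., Ding, G., Oporowski, B., Sanders, D.~P., Reed, B., Seymour, P., and Vertigan, D. (2004). Excluding any graph as a minor allows a low tree-width 2-coloring. \emph{Journal of Combinatorial Theory, Series B}, 91(1):25--41.

\bibitem[Edwards and Sokal(1988)]{ES}
Edwards, R.~G. and Sokal, A.~D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Physical Review D}, 38(6):2009--2012.

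\bibitem[Garey and Johnson(1977)]{GJ}
Garey, M.~R. and Johnson, D.~S. (1977). The rectilinear Steiner tree problem is NP-complete. \emph{SIAM Journal on Applied Mathematics}, 32(4):826--834.

\bibitem[Goldberg et al.(2015)]{GJM}
Goldberg, L.~A., Jerrum, M., and McQuillan, C. (2015). Approximating the partition function of planar two-spin systems. \emph{Journal of Computer and System Sciences}, 81(1):330--358.

\bibitem[He et al.(2026)]{HWZ}
He, T., Wu, Z., and Zhang, Y. (2026). Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

\bibitem[Istrail(2000)]{Istrail}
Istrail, S. (2000). Statistical mechanics, three-dimensionality and NP-completeness I. In \emph{Proceedings of STOC}.

\bibitem[Jasin et al.(2024)]{Jasin}
Jasin, S., Lyu, C., Najafi, S., and Zhang, H. (2024). Assortment optimization with multi-item basket purchase under multivariate MNL model. \emph{Manufacturing \& Service Operations Management}, 26(1).

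\bibitem[Lo and Topaloglu(2019)]{LT}
Lo, V. and Topaloglu, H. (2019). Assortment optimization under the multinomial logit model with product synergies. \emph{Operations Research Letters}, 47(6):546--552.

\bibitem[Marx(2007)]{Marx}
Marx, D. (2007). On the optimality of planar and geometric approximation schemes. In \emph{Proceedings of FOCS}.

\bibitem[Robertson and Seymour(1986)]{RS}
Robertson, N. and Seymour, P.~D. (1986). Graph minors. V. Excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B}, 41(1):92--114.

\bibitem[Russell and Petersen(2000)]{RP}
Russell, G.~J. and Petersen, A. (2000). Analysis of cross category dependence in market basket selection. \emph{Journal of Retailing}, 76(3):367--392.

\bibitem[Sly(2010)]{Sly}
Sly, A. (2010). Computational transition at the uniqueness threshold. In \emph{Proceedings of FOCS}.

\bibitem[Tulabandhula et al.(2023)]{Tula}
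Tulabandhula, T., Sinha, D., Karra, S.~R., and Patidar, P. (2023). Multi-purchase behavior: Modeling, estimation, and optimization. \emph{Manufacturing \& Service Operations Management}, 25(6).

\bibitem[Valiant(1984)]{Valiant}
Valiant, L.~G. (1984). Short monotone formulae for the majority function. \emph{Journal of Algorithms}, 5(3):363--366.

\bibitem[Vasilyev et al.(2025)]{VMS}
Vasilyev, A., Maier, S., and Seifert, R.~W. (2025). Assortment optimization given basket shopping behavior using the Ising model. arXiv:2502.16260.

\end{thebibliography}
\end{document}
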